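\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Information bounds for the non-stationary Hawkes process with arbitrary kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood theory for the Hawkes process with a time-varying baseline rests on smoothness and integrability conditions on the excitation kernel. We determine how much information the process carries when these are dropped. We assume only that it starts from an empty history, that the baseline is bounded above and away from zero, and that the branching ratio is bounded away from one. For any two such processes, minus the logarithm of their Hellinger affinity equals an explicit squared distance, up to constant factors. The bound is non-asymptotic, and the kernels may be unbounded and have arbitrarily heavy tails. It identifies the attainable rates of estimation in every model of bounded metric dimension. As an application, we find the minimax rate, at every shape, for the latent period of a shifted Gamma or Weibull kernel and for the endpoint of a generalised Pareto kernel with bounded support. When the parameter space contains only Gamma or Weibull shapes above $1$, the maximum likelihood estimator has a non-degenerate normal limit at the usual rate exactly when the true shape exceeds $3/2$. Between $1$ and $3/2$, the estimated latent period converges faster, to the maximiser of a drifted fractional Brownian motion.
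\end{abstract}

\section{Introduction}

The self-exciting process of Hawkes \cite{hawkes} is a standard model for events that arrive in clusters. Kwan, Chen and Dunsmuir \cite{kcd} study a non-stationary version whose intensity, after a change of time, is
\begin{equation}\label{eq:intensity}
\lambda_t=\nu(t/n)+\int_0^{t-}g(t-s)\rmd N_s,\qquad t\in[0,n].
\end{equation}
Here $\nu$ is the baseline, $g$ the kernel and $\eta=\int g<1$ the branching ratio. For parametric $\nu$ and $g$, they show that the maximum likelihood estimator (MLE) is consistent and asymptotically normal at the rate $n^{-1/2}$. Their normality theorem asks, among other things, that the third derivatives of $g$ in the parameter belong to $L^3$. Smooth dependence on the parameter is also assumed in the stationary theory \cite{ogata,cy} and in the locally stationary theory of \cite{dgl}.

Such conditions exclude some natural models. One reason given in \cite{kcd} for using Gamma and Weibull kernels is the latent period of an infection. If that period is made a parameter $\delta$, the kernel vanishes before $\delta$ and behaves like $(t-\delta)^{\alpha-1}$ just after it, where $\alpha$ is the shape. With $\alpha$ unknown, the condition on third derivatives then requires $\alpha>11/3$. This raises two questions. How far can such conditions be weakened, and what rates are possible beyond that point?

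Both questions concern the distance between the laws of two Hawkes processes, which is only partly understood. The nonparametric results of \cite{rbs,drr} treat stationary processes whose kernels have bounded support. In the same setting, Duverger and Rousseau \cite[Lemma 2.1]{dr} show that the Fisher information norm at a given parameter is equivalent to an $L^2$ norm with weight $1/(\nu+g)$. Theirs is the closest earlier result, and may be viewed as an infinitesimal version of ours. For stationary processes with completely monotone kernels, Herrera-Mar\'in \cite{hm} bounds a Kullback--Leibler rate from above to obtain minimax lower bounds for $\eta$.

We give a two-sided bound, valid for every $n$ and every pair of processes \eqref{eq:intensity} with baselines in a fixed compact subinterval of $(0,\infty)$ and branching ratios bounded away from $1$. If $m$ and $m'$ are the mean intensities, then minus the logarithm of the Hellinger affinity is within constant factors of
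\[
\int_0^n(m-m')^2\rmd t+\int_0^n(n-t)\big(\sqrt{1+g(t)}-\sqrt{1+g'(t)}\big)^2\rmd t .
\]
This yields a lower bound for every estimation problem in the model. When the model has bounded metric dimension, a single estimator attains every rate that the lower bound allows. For the latent period, the minimax rates are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Shape & $0<\alpha\le1$ & $1<\alpha<3/2$ & $\alpha=3/2$ & $\alpha>3/2$\\
Rate $\epsilon_n(\alpha)$ & $n^{-1/\alpha}$ & $n^{-1/(2\alpha-1)}$ & $(n\log n)^{-1/2}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}
For spline baselines and parameter spaces in which all shapes exceed $1$, we also find the limit law of the MLE. The conclusion of \cite[Theorem 4.3]{kcd} extends from $\alpha>11/3$ to $\alpha>3/2$, and fails for $1<\alpha\le3/2$.

Rates and limits of this type are classical for independent observations \cite{rao,ih,smith} and for Poisson processes \cite{da03,da11}. Gushchin and K\"uchler \cite{gk} obtained fractional Brownian limits for the delay in a Gaussian delay equation. We know of no such results for Hawkes processes. Our proofs use Hellinger processes \cite{js}, the testing method of Le Cam and Birg\'e \cite{lecam,birge}, and the likelihood ratio method of Ibragimov and Has'minskii \cite{ih}. The new step is an exponential bound for the distance between two intensity paths, which takes the place of ergodicity and is uniform over all kernels. We derive it from the cluster representation \cite{ho} and Wu's logarithmic Sobolev inequality \cite{wu}, by a Herbst argument of the kind used in \cite{bp}.

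Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:main} states the bound on the affinity and reduces it to three lemmas. Section~\ref{sec:inference} draws the consequences for estimation, Section~\ref{sec:examples} treats the three families of kernels, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:prep} collects facts about clusters, Appendix~\ref{app:proofs} proves the probabilistic lemmas, and Appendix~\ref{app:kernels} contains the calculations for the kernels.

\section{Setup and notation}\label{sec:setup}

Fix $0<\underline\nu\le\bar\nu<\infty$ and $0<\bar\eta<1$. Let $\HH$ be the set of pairs $\xi=(\nu,g)$ that satisfy the following condition.
\begin{itemize}
\item[{[C1]}] The functions $\nu:[0,1]\to[\underline\nu,\bar\nu]$ and $g:(0,\infty)\to[0,\infty)$ are Borel, and $\int g\le\bar\eta$.
\end{itemize}
Kernels are set to zero on $(-\infty,0]$. Write $\lambda_{t,\xi}$ for the right side of \eqref{eq:intensity} and $\nu_n(t)=\nu(t/n)$. Let $\PP_\xi$ be the law on $[0,n]$ of the process with this intensity. Its density relative to the unit Poisson process is
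\[
p_\xi=\exp\Big\{\int_0^n\log\lambda_{t,\xi}\rmd N_t-\int_0^n(\lambda_{t,\xi}-1)\rmd t\Big\},
\]
so these laws are all equivalent. The Hellinger affinity is $\mathcal A_n(\xi,\xi')=\int\sqrt{p_\xi p_{\xi'}}$. Quantities belonging to $\xi'$ carry a prime, and $\rmd M_t=\rmd N_t-\lambda_t\rmd t$.

The mean intensity $m(t)=\E_\xi\lambda_{t,\xi}$ solves $m=\nu_n+g*m$ and lies between $\underline\nu$ and $\bar\nu/(1-\bar\eta)$. Subtracting two such equations gives
\begin{equation}\label{eq:means}
(m'-m)-g'*(m'-m)=\nu_n'-\nu_n+(g'-g)*m=\E_\xi[\lambda'-\lambda].
\end{equation}
By Young's inequality, the $L^2[0,n]$ norm of \eqref{eq:means} lies between $1-\bar\eta$ and $2$ times that of $m'-m$.

\begin{definition}
For $\xi,\xi'\in\HH$, let
\[
\Delta(t)=\int_0^t\big(\sqrt{1+g}-\sqrt{1+g'}\big)^2\rmd s,\qquad K=\int_0^n\Delta(t)\rmd t,
\]
and
\[
D_n(\xi,\xi')^2=\int_0^n(m-m')^2\rmd t+K.
\]
\end{definition}

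This is the quantity displayed in the introduction, and $D_n$ is a pseudometric. Note that $\Delta(t)\le\|g-g'\|_1\le2$.

We write $\|\cdot\|_k$ for the $L^k$ norm of a function and $\|\cdot\|_{\mathbb L_k}$ for that of a random variable. The constants $c,C\in(0,\infty)$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. In Sections~\ref{sec:main} and \ref{sec:inference} they depend only on $\underline\nu,\bar\nu,\bar\eta$. In Section~\ref{sec:examples} and its proofs they may also depend on the parametric model, and on the true parameter once that has been fixed.

\section{Hellinger Geometry}\label{sec:main}

\begin{theorem}\label{thm:main}
For all $n\ge1$ and all $\xi,\xi'\in\HH$,
\[
\exp\{-CD_n(\xi,\xi')^2\}\le\mathcal A_n(\xi,\xi')\le\exp\{-cD_n(\xi,\xi')^2\}.
\]
\end{theorem}

The proof compares $D_n^2$ with the random quantity
\[
Q=Q(\xi,\xi')=\int_0^n\frac{(\lambda_t-\lambda_t')^2}{\lambda_t+\lambda_t'}\rmd t,
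\]
in which both intensities are evaluated on the same path. The integrand lies between one and two times $(\sqrt{\lambda_t}-\sqrt{\lambda_t'})^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use three lemmas, which are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:mean}
For $\xi,\xi'\in\HH$, we have $\E_\xi Q\asymp D_n(\xi,\xi')^2$.
\end{lemma}

\begin{lemma}\label{lem:exp}
There is $\kappa_0\in(0,1/4]$, depending only on $\underline\nu,\bar\nu,\bar\eta$, such that for $\xi,\xi'\in\HH$ and $0<\kappa\le\kappa_0$,
\[
\E_\xi e^{-\kappa Q}\le e^{-c\kappa D_n(\xi,\xi')^2},\qquad
\E_\xi e^{\kappa Q}\le e^{C\kappa D_n(\xi,\xi')^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:kl}
If $\xi,\xi'\in\HH$ and $1+g\le2(1+g')$, then $\KL(\PP_\xi\|\PP_{\xi'})\le CD_n(\xi,\xi')^2$.
\end{lemma}

For the upper bound, put $Z=p_{\xi'}/p_\xi$, $\tilde\lambda=\lambda^{1/4}\lambda'^{3/4}$ and
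\[
h=\int_0^n\big(\tfrac14\lambda+\tfrac34\lambda'-\tilde\lambda\big)\rmd t .
\]
Since $\tilde\lambda\le(\lambda'+\sqrt{\lambda\lambda'})/2$, the integrand is at least $(\sqrt\lambda-\sqrt{\lambda'})^2/4$. Hence $h\ge Q/8$. Also,
\[
Z^{3/4}e^h=\exp\Big\{\int_0^n\log(\tilde\lambda/\lambda)\rmd N-\int_0^n(\tilde\lambda-\lambda)\rmd t\Big\}
\]
is the terminal value of a non-negative local martingale started at $1$, so its mean is at most $1$. H\"older's inequality and Lemma~\ref{lem:exp} give
\[
\mathcal A_n=\E_\xi\big[(Z^{3/4}e^h)^{2/3}e^{-2h/3}\big]\le\big(\E_\xi e^{-Q/4}\big)^{1/3}\le e^{-cD_n^2}.
\]

For the lower bound, the divergence between the two laws may be infinite, so we pass through a third. Let $\xi''=(\nu,g'')$ with $g''=\min(g,1+2g')$. Wherever $g''\ne g$ we have $1+g>2(1+g')$. Therefore
\[
\big(\sqrt{1+g}-\sqrt{1+g''}\big)^2\le g-g''\le12\big(\sqrt{1+g}-\sqrt{1+g'}\big)^2.
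\]
In particular $|(g''-g)*m|\le C\Delta$. By \eqref{eq:means} and $\Delta\le2$, it follows that $D_n(\xi,\xi'')^2\le CK$. Thus both $D_n(\xi'',\xi)$ and $D_n(\xi'',\xi')$ are at most $CD_n(\xi,\xi')$. Lemma~\ref{lem:kl} applies to both pairs, and Jensen's inequality gives
\[
-\log\mathcal A_n=-\log\E_{\xi''}\frac{\sqrt{p_\xi p_{\xi'}}}{p_{\xi''}}
\le\tfrac12\KL(\PP_{\xi''}\|\PP_\xi)+\tfrac12\KL(\PP_{\xi''}\|\PP_{\xi'})\le CD_n^2.\qedhere
\]
\end{proof}

\begin{remark}
Poisson processes with intensities $\mu$ and $\mu'$ have affinity $\exp\{-\frac12\int(\sqrt\mu-\sqrt{\mu'})^2\}$. Up to constants in the exponent, a Hawkes process therefore has the affinities of two independent Poisson processes on $[0,n]$, with intensities $m(t)$ and $(n-t)(1+g(t))$. One can think of the first as the event times and of the second as the lags between pairs of events. The term $1$ accounts for pairs that are not parent and child.
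\end{remark}

\section{Parametric Inference}\label{sec:inference}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\xi_0,\xi_1\in\HH$, and let $\tau$ be a Euclidean parameter defined at both. Every estimator $\hat\tau$ satisfies
\[
\max_{i=0,1}\PP_{\xi_i}\Big(|\hat\tau-\tau(\xi_i)|\ge\tfrac12|\tau(\xi_0)-\tau(\xi_1)|\Big)\ge\tfrac14e^{-CD_n(\xi_0,\xi_1)^2}.
\]
\end{theorem}

\begin{proof}
The two events cover the sample space, so their probabilities sum to at least $\int\min(p_{\xi_0},p_{\xi_1})$. By the Cauchy--Schwarz inequality this is at least $\mathcal A_n^2/2$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Consistency and Attainable Rates}

Let $\MM\subset\HH$ be a non-empty model and let $L\ge1$. The only condition we need concerns its metric dimension.
\begin{itemize}
\item[{[C2]($L$)}] For every $r\ge\sqrt L$, each closed ball of radius $2r$ in $(\MM,D_n)$ is covered by at most $e^L$ closed balls of radius $r$.
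\end{itemize}
In the next theorem, the true parameter need not belong to $\MM$.

\begin{theorem}\label{thm:upper}
Under {\rm[C2]($L$)} there is an estimator $\tilde\xi$ with values in $\MM$ such that, for every $\xi\in\HH$,
\[
\PP_\xi\big(D_n(\xi,\tilde\xi)>x\big)\le e^{-cx^2}\qquad\text{for all }x\ge C\big(D_n(\xi,\MM)+\sqrt L\big).
\]
\end{theorem}

\begin{proof}
For $\xi_0,\xi_1\in\HH$ with intensities $\lambda_0,\lambda_1$, define the antisymmetric statistic
\[
T(\xi_0,\xi_1)=\int_0^n\frac{\lambda_1-\lambda_0}{\lambda_1+\lambda_0}\rmd N-\frac12\int_0^n(\lambda_1-\lambda_0)\rmd t .
\]
It is a variant of the robust tests in \cite{baraud,suresh}. The following bound is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:test}
For $\xi,\xi_0,\xi_1\in\HH$,
\[
\PP_\xi\big(T(\xi_0,\xi_1)\ge0\big)\le\exp\{CD_n(\xi,\xi_0)^2-cD_n(\xi,\xi_1)^2\}.
\]
\end{lemma}

We now follow \cite{birge}. Put $r_0=2\sqrt L$, and let $\mathcal S$ be a maximal subset of $\MM$ with pairwise distances greater than $r_0$. Iterating [C2]($L$) down to radius $r_0/2$ shows that a ball of radius $yr_0$, $y\ge1$, contains at most $(4y)^{2L}$ points of $\mathcal S$. As $D_n^2\le Cn$, the set $\mathcal S$ is finite. Let $\tilde\xi$ minimise over $\mathcal S$ the criterion
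\[
R(\xi_0)=\max\{D_n(\xi_0,\xi_1):\xi_1\in\mathcal S,\ T(\xi_0,\xi_1)\ge0\}.
\]
By antisymmetry, $D_n(\xi_0,\tilde\xi)\le\max\{R(\xi_0),R(\tilde\xi)\}=R(\xi_0)$ for every $\xi_0\in\mathcal S$.

Take $\xi_0\in\mathcal S$ nearest to $\xi$, so that $D_n(\xi,\xi_0)\le D_n(\xi,\MM)+r_0$. Suppose that $x$ exceeds a large enough multiple of this bound. Whenever $D_n(\xi_0,\xi_1)>x$, the probability in Lemma~\ref{lem:test} is then at most $e^{-cD_n(\xi_0,\xi_1)^2}$. Summing over dyadic shells,
\[
\PP_\xi(R(\xi_0)>x)\le\sum_{j\ge0}(2^{j+3}x/r_0)^{2L}e^{-c4^jx^2}\le e^{-cx^2/4}.
\]
Outside this event, $D_n(\xi,\tilde\xi)\le2x$.
\end{proof}

Say that a parameter $\tau$ is \emph{estimable at rate $\epsilon_n$} on $\MM$ if some estimators satisfy
\[
\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\xi\in\MM}\PP_\xi(|\hat\tau_n-\tau(\xi)|>x\epsilon_n)=0.
\]
As in \cite{dl}, the answer is expressed by a modulus of continuity.

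\begin{corollary}\label{cor:rates}
{\rm(i)} Suppose that {\rm[C2]($L$)} holds for all large $n$ with a fixed $L$. Then $\tau$ is estimable at rate $\epsilon_n$ if and only if, for every $r>0$,
\[
\sup\{|\tau(\xi)-\tau(\xi')|:\xi,\xi'\in\MM,\ D_n(\xi,\xi')\le r\}=O(\epsilon_n).
\]
{\rm(ii)} Let $\Theta$ be a compact metric space, and let $\theta\mapsto\xi_\theta\in\HH$ be continuous and one-to-one as a map into $L^2\times L^1$. Then $\theta$ has a uniformly consistent estimator.
\end{corollary}

\begin{proof}
In (i), necessity follows from Theorem~\ref{thm:lower}. Sufficiency follows from Theorem~\ref{thm:upper} with $\hat\tau_n=\tau(\tilde\xi)$.

For (ii), \eqref{eq:means} gives $D_n^2/n\le C(\|\nu-\nu'\|_2^2+\|g-g'\|_1)$. For each $\varepsilon>0$ the model is thus covered by a bounded number of balls of radius $\varepsilon\sqrt n$. Hence [C2]($L_n$) holds with some $L_n=o(n)$, and $D_n(\xi_\theta,\tilde\xi)/\sqrt n\to0$ in probability, uniformly in $\theta$. The same inequality makes $D_n/\sqrt n$ equicontinuous on $\Theta^2$. By continuity of translations, $m(n\,\cdot)\to\nu/(1-\eta)$ in $L^2[0,1]$. So $D_n^2/n$ converges uniformly to
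\[
\Big\|\frac{\nu}{1-\eta}-\frac{\nu'}{1-\eta'}\Big\|_2^2+\big\|\sqrt{1+g}-\sqrt{1+g'}\big\|_2^2,
\]
which is continuous and vanishes only on the diagonal. Compactness completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Kernels with a latent period or an endpoint}

Let $\nu=\sum_i\theta_{\nu,i}B_i$, where the $B_i$ are finitely many linearly independent continuous functions, such as the B-splines used in \cite{kcd}. Let $g$ belong to one of the following families, with $g=0$ where $y\le0$:
\begin{align*}
\text{Gamma:}\quad&g(t)=\frac{\eta\,y^{\alpha-1}e^{-y/\beta}}{\Gamma(\alpha)\beta^\alpha},&&y=t-\delta;\\
\text{Weibull:}\quad&g(t)=\eta\alpha\beta^{-\alpha}y^{\alpha-1}e^{-(y/\beta)^\alpha},&&y=t-\delta;\\
\text{Pareto:}\quad&g(t)=\eta\alpha\delta^{-\alpha}y^{\alpha-1},&&y=\delta-t.
\end{align*}
The last is the generalised Pareto kernel with tail parameter $-1/\alpha$ and scale $\delta/\alpha$. In all three cases we call $\alpha$ the shape.

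Write $\theta=(\vartheta,\delta)\in\R^d$, where $\vartheta$ collects $\theta_\nu,\eta,\alpha$ and, if present, $\beta$. The parameter space $\Theta$ is a compact box with non-empty interior, on which [C1] holds and $\eta,\alpha,\beta,\delta$ are positive. Let $\underline\alpha=\min_\Theta\alpha$ and $t_0=1+\max_\Theta\delta$. With $p=\max(\alpha,2\alpha-1)$, define
\[
\omega_\alpha(r)=\int_0^1\min(r/y,1)^2y^{p-1}\rmd y,\qquad
\varrho(\theta,\theta')^2=|\vartheta-\vartheta'|^2+\omega_\alpha(|\delta-\delta'|).
\]
For $r\le1$,
\begin{equation}\label{eq:omega}
\omega_\alpha(r)=r^p/p+r^2\int_r^1y^{p-3}\rmd y .
\end{equation}
For each fixed $\alpha$, the rate $\epsilon_n(\alpha)$ of the introduction therefore satisfies $n\omega_\alpha(\epsilon_n(\alpha))\asymp1$. For $0\le r\le t_0$ and $0<s\le1$, we also have
\begin{equation}\label{eq:scaling}
\omega_\alpha(r)\ge cr^2,\qquad s^2\omega_\alpha(r)\le\omega_\alpha(sr)\le Cs^{\min(\alpha,1)}\omega_\alpha(r).
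\end{equation}
Only the last inequality needs comment. The substitution $y=sx$ gives $\omega_\alpha(sr)\le s^p\omega_\alpha(r)+r^2\int_1^{1/s}(sx)^px^{-3}\rmd x$, and $(sx)^p\le(sx)^{\min(\alpha,1)}$ in this integral.

\begin{theorem}\label{thm:rates}
In each of the three models the following hold.
\begin{enumerate}
\item[\rm(i)] There is an estimator $\tilde\theta$ such that, for $n\ge2t_0$ and $x>0$,
\[
\sup_{\theta\in\Theta}\PP_\theta\big(n\varrho(\theta,\tilde\theta)^2>x\big)\le Ce^{-cx}.
\]
In particular, $\tilde\vartheta-\vartheta=O_P(n^{-1/2})$ and $\tilde\delta-\delta=O_P(\epsilon_n(\alpha))$ at every $\theta$.
\item[\rm(ii)] For every interior point $\theta$ and every $x>0$, with $\epsilon_n=\epsilon_n(\alpha)$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\delta}\ \max_{\delta'\in\{\delta,\,\delta+2x\epsilon_n\}}\PP_{(\vartheta,\delta')}\big(|\hat\delta-\delta'|\ge x\epsilon_n\big)>0 .
\]
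The same holds for each coordinate of $\vartheta$, with $n^{-1/2}$ in place of $\epsilon_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The problem is reduced to a deterministic lemma, proved in Appendix~\ref{app:kernels}.

\begin{lemma}\label{lem:kernels}
For $n\ge2t_0$, we have $D_n(\theta,\theta')^2\asymp n\varrho(\theta,\theta')^2$ uniformly on $\Theta^2$, and {\rm[C2]($L$)} holds with $L$ independent of $n$.
\end{lemma}

Together with \eqref{eq:scaling}, Theorem~\ref{thm:upper} now gives (i), and Theorem~\ref{thm:lower} gives (ii).
\end{proof}

\begin{remark}
From an independent sample of $n$ parent-to-child delays, $\delta$ has rate $n^{-1/\alpha}$ for $\alpha<2$, rate $(n\log n)^{-1/2}$ for $\alpha=2$, and rate $n^{-1/2}$ for $\alpha>2$ \cite{ih,smith}. The Hawkes rate is slower exactly when $1<\alpha\le2$. For the generalised Pareto family, the familiar boundary of regularity at tail parameter $-1/2$ moves to $-2/3$.
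\end{remark}

\subsection{Limit law of the MLE}

If $\alpha<1$, the likelihood is unbounded as $\delta$ approaches an observed lag between two events. In this subsection we assume that $\underline\alpha>1$. The likelihood is then continuous on $\Theta$, and $\hat\theta=(\hat\vartheta,\hat\delta)$ denotes any measurable maximiser.

Let the true value $\theta^*$ be interior. Let $\dot N^x$ be the stationary Hawkes process with baseline $\nu(x;\theta^*)$ and kernel $g(\cdot;\theta^*)$, and let $\dot\lambda^x$ be its intensity. With derivatives taken at $\theta^*$, put
\[
\partial_\theta\dot\lambda_t^x=\partial_\theta\nu(x)+\int_{-\infty}^{t-}\partial_\theta g(t-s)\rmd\dot N_s^x,\qquad
\mathcal I_\theta=\int_0^1\E\bigg[\frac{(\partial_\theta\dot\lambda_0^x)^{\otimes2}}{\dot\lambda_0^x}\bigg]\rmd x,
\]
where $v^{\otimes2}=vv^\top$. Define $\mathcal I_\vartheta$ in the same way, and let
\[
G(r)=\int_0^1\E\bigg[\int_0^1\frac{\rmd\dot N_s^x}{\dot\lambda_{s+r}^x}\bigg]\rmd x .
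\]
For $\alpha^*\le3/2$, set $H=\alpha^*-1/2$ and $\sigma^2=c_*^2\gamma_HG(\delta^*)$. Here $c_*=\lim_{y\downarrow0}y^{1-\alpha^*}g$, $\gamma_1=1/8$, and
\[
\gamma_H=\int_\R\big(y_+^{H-1/2}-(y-1)_+^{H-1/2}\big)^2\rmd y\qquad\text{for }H<1 .
\]
Let $W_H$ be a two-sided standard fractional Brownian motion with Hurst index $H$. In particular, $W_1(z)=zW_1(1)$.

\begin{theorem}\label{thm:mle}
In each of the three models, suppose that $\underline\alpha>1$ and that $\theta^*$ is interior.
\begin{enumerate}
\item[\rm(i)] If $\alpha^*>3/2$, then $\mathcal I_\theta$ is finite and positive definite, and
\[
\sqrt n(\hat\theta-\theta^*)\toD\mathcal N(0,\mathcal I_\theta^{-1}).
\]
\item[\rm(ii)] If $\alpha^*\le3/2$, then $\mathcal I_\vartheta$ is finite and positive definite, and
\begin{gather*}
\sqrt n(\hat\vartheta-\vartheta^*)\toD\mathcal N(0,\mathcal I_\vartheta^{-1}),\\
\frac{\hat\delta-\delta^*}{\epsilon_n(\alpha^*)}\toD\sigma^{-1/H}\operatorname*{arg\,max}_{z\in\R}\big\{W_H(z)-\tfrac12|z|^{2H}\big\}.
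\end{gather*}
The convergence is joint and the limits are independent. For $\alpha^*=3/2$, the second limit is $\mathcal N(0,\sigma^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\epsilon_n=\epsilon_n(\alpha^*)$. For $u=(v,z)\in\R^{d-1}\times\R$, put
\[
\theta_n(u)=(\vartheta^*+v/\sqrt n,\ \delta^*+z\epsilon_n),\qquad Z_n(u)=p_{\theta_n(u)}/p_{\theta^*}.
\]
These are defined on a box $U_n$ that exhausts $\R^d$. In case (i), let $\Sigma(u,u')=u^\top\mathcal I_\theta u'$. In case (ii), let
\[
\Sigma(u,u')=v^\top\mathcal I_\vartheta v'+\tfrac12\sigma^2\big(|z|^{2H}+|z'|^{2H}-|z-z'|^{2H}\big).
\]
Let $W$ be a continuous centred Gaussian process with covariance $\Sigma$, and put $Z(u)=\exp\{W(u)-\Sigma(u,u)/2\}$. The next two lemmas are proved in Appendix~\ref{app:proofs}. Probabilities and expectations refer to $\theta^*$.

\begin{lemma}\label{lem:fdd}
The covariance $\Sigma$ is finite, and the finite-dimensional distributions of $Z_n$ converge to those of $Z$.
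\end{lemma}

\begin{lemma}\label{lem:increments}
There is $b>0$ such that, for every $k\ge2$, all large $n$ and all $u,u'\in U_n$ with $|u-u'|\le1$,
\[
\E\big|Z_n(u)^{1/k}-Z_n(u')^{1/k}\big|^k\le C_k(1+|u|)^{C_k}|u-u'|^{bk}.
\]
\end{lemma}

Theorem~\ref{thm:main}, Lemma~\ref{lem:kernels} and \eqref{eq:scaling} give
\begin{equation}\label{eq:decay}
\E Z_n(u)^{1/2}\le Ce^{-c|u|},\qquad u\in U_n.
\end{equation}
By Fatou's lemma, $e^{-\Sigma(u,u)/8}\le Ce^{-c|u|}$. The information matrix appearing in $\Sigma$ is therefore positive definite.

Fix $k\ge2$ with $bk>d$, and consider a unit cube in $U_n$ at distance $R$ from the origin. By the Kolmogorov--Chentsov theorem, for some $b'>0$ the $b'$-H\"older constant of $Z_n^{1/k}$ on the cube has mean at most $C(1+R)^C$. With Lemma~\ref{lem:fdd}, this gives weak convergence of $Z_n$ to $Z$, uniformly on compact sets. Using a grid of mesh $h$ and \eqref{eq:decay}, it also gives
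\[
\E\sup_{\text{cube}}Z_n^{1/k}\le Ch^{-d}e^{-cR}+C(1+R)^Ch^{b'}.
\]
Choose $h=e^{-cR/(2d)}$ and sum over a cover of $U_n$ by unit cubes with bounded overlap. We obtain
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\PP\Big(\sup_{|u|>R}Z_n(u)\ge1\Big)=0.
\]
Since $Z_n(0)=1$, the normalised MLE is tight.

Almost surely, $Z(u)\to0$ as $|u|\to\infty$. Its maximiser is unique, because a continuous Gaussian process on $\R^d$ whose increments have positive variance attains its supremum at no more than one point \cite[Lemma 2.6]{kp}. The argmax theorem \cite[Theorem 3.2.2]{vw} shows that the normalised MLE converges in distribution to this maximiser. In case (ii), $\log Z$ is the sum of independent processes in $v$ and in $z$, and self-similarity gives the stated form.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under [C1], distinguishing two Hawkes processes is governed by their mean intensities and by the functions $\sqrt{1+g}$. In a model of bounded metric dimension, finding the best rate thus becomes a deterministic calculation. For a kernel with a latent period or an endpoint, that calculation places the boundary of the regular theory at shape $3/2$.

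We have not optimised the constants in Theorem~\ref{thm:main}, and the estimator of Theorem~\ref{thm:upper} is not designed for computation. For $\alpha\le1$ we have found the minimax rates but not a limit law.

\appendix

\section{Preparatory results}\label{app:prep}

By \cite{ho}, $N$ is the restriction to $[0,n]$ of a union of clusters. A cluster $\zeta=(s,\mathcal C)$ consists of the points $s+x$, $x\in\mathcal C$, where $s$ is an immigration time and $\mathcal C\subset[0,\infty)$ contains $0$. The clusters form a Poisson process $\mathcal Z$ with finite intensity measure
\[
\Pi(\mathrm d\zeta)=\nu_n(s)\rmd s\,P_g(\mathrm d\mathcal C),\qquad s\in[0,n].
\]
The size $S=|\mathcal C|$ is the total progeny of a Galton--Watson process with Poisson$(\eta)$ offspring. Hence $P_g(S=1)\ge e^{-1}$ and $\E e^{cS}\le C$, uniformly on $\HH$. The mean, variance and Laplace transform of a Poisson sum give
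\begin{equation}\label{eq:moments}
\Big\|\int f\rmd N\Big\|_{\mathbb L_2}\le C(\|f\|_1+\|f\|_2),\qquad \E e^{cN((t,t+1])}\le C.
\end{equation}
The stationary processes $\dot N^x$ have the same representation on $\R$, and also satisfy \eqref{eq:moments}.

For a functional $F$ of $\mathcal Z$, let $\nabla_\zeta F$ be its change when the cluster $\zeta$ is added. We use three published results. The Mecke formula \cite[Theorem 4.1]{lp} states, for non-negative or absolutely integrable $\Phi$, that
\[
\E\sum_{\zeta\in\mathcal Z}\Phi(\zeta,\mathcal Z)=\int\E\,\Phi(\zeta,\mathcal Z\cup\{\zeta\})\,\Pi(\mathrm d\zeta).
\]
The Poincar\'e inequality \cite[Theorem 18.7]{lp} states that $\Var F\le\E\int(\nabla_\zeta F)^2\,\Pi(\mathrm d\zeta)$ for square integrable $F$. Wu's inequality \cite{wu} states, for $e^F$ and $Fe^F$ integrable, that
\begin{equation}\label{eq:wu}
\E[Fe^F]-\E e^F\log\E e^F\le\E\Big[e^F\int\psi(\nabla_\zeta F)\,\Pi(\mathrm d\zeta)\Big],
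\end{equation}
where $\psi(x)=xe^x-e^x+1\le x^2e^{|x|}/2$.

For a function $a$ that vanishes on $(-\infty,0]$, write $a_t(\zeta)=\sum_{x\in\mathcal C}a(t-s-x)$. For two such functions with $b\ge0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cluster}
\frac{a_t(\zeta)^2}{1+b_t(\zeta)}\le S\sum_{x\in\mathcal C}\frac{a^2}{1+b}(t-s-x).
\end{equation}

\begin{lemma}\label{lem:ratio}
Let $\xi\in\HH$ and $t\in[0,n]$. Let $a,b\in L^1(0,\infty)$ satisfy $b\ge0$, $\|b\|_1\le2$ and $\int_0^ta^2/(1+b)<\infty$. For constants $A^0\in\R$ and $B^0\in[\underline\nu,2\bar\nu]$, put
\[
A=A^0+\int_0^{t-}a(t-s)\rmd N_s,\qquad B=B^0+\int_0^{t-}b(t-s)\rmd N_s .
\]
Then $\E_\xi[A^2/B]\asymp(\E_\xi A)^2+\int_0^ta^2/(1+b)$.
\end{lemma}

\begin{proof}
Let $J=\int a_t^2/(1+b_t)\rmd\Pi$. Then $J\asymp\int_0^ta^2/(1+b)$: the upper bound is \eqref{eq:cluster}, and the lower bound comes from clusters of size one. Also $\int b_t\rmd\Pi\le\E B\le C$.

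Let $A_1$ and $A_2$ be the sums of $a_t(\zeta)$ over the clusters of $\mathcal Z$ with $b_t\le1$ and $b_t>1$, respectively. Then $\Var A_1\le2J$. By the Cauchy--Schwarz inequality,
\[
(\E A_2)^2\le\int b_t\rmd\Pi\int_{b_t>1}\frac{a_t^2}{b_t}\rmd\Pi\le CJ,\qquad
\E\frac{A_2^2}{B}\le\int_{b_t>1}\frac{a_t^2}{b_t}\rmd\Pi\le2J.
\]
Since $A=\E A+(A_1-\E A_1)-\E A_2+A_2$ and $B\ge\underline\nu$, the upper bound follows.

For the lower bound, note first that $(\E A)^2\le\E[A^2/B]\,\E B$. Next, let $f=a_t/(1+b_t)$ and $Y=\sum_{\zeta\in\mathcal Z}f(\zeta)-\int f\rmd\Pi$. The Mecke formula gives
\[
\E[AY]=J,\qquad \E[BY^2]=\E B\int f^2\rmd\Pi+\int b_tf^2\rmd\Pi\le CJ .
\]
Hence $J^2\le\E[A^2/B]\,\E[BY^2]\le CJ\,\E[A^2/B]$.
\end{proof}

The remaining two lemmas are needed only for Theorem~\ref{thm:mle}. We denote the events of $N$ by $t_i$.

\begin{lemma}\label{lem:pairs}
If $g$ is bounded, then for Borel $\varphi\ge0$,
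\[
\E\sum_{i\ne j}\varphi(t_i,t_j)\le C(1+\|g\|_\infty)\iint\varphi .
\]
The same holds for $\dot N^x$.
\end{lemma}

\begin{proof}
By compensation, the sum over $t_i<t_j$ has mean $\int\E[\lambda_t\int_{r<t}\varphi(r,t)\rmd N_r]\rmd t$. Adding a cluster raises $\lambda_t$ by at most $S\|g\|_\infty$. The Mecke formula therefore bounds the inner expectation by
\[
\bar\nu\,\E\big[S(\E\lambda_t+S\|g\|_\infty)\big]\int\varphi(r,t)\rmd r .
\]
The sum over $t_i>t_j$ is treated in the same way.
\end{proof}

The next lemma is a version of the asymptotic ergodicity of \cite[Theorem 3.2]{kcd}.

\begin{lemma}\label{lem:ergodic}
Fix $\xi\in\HH$ with $\nu$ continuous. For $i=1,2$, let $h_i\in C[0,1]$, let $f_i\in L^1\cap L^2(0,\infty)$, and put $X_{i,t}=h_i(t/n)+\int f_i(t-s)\rmd N_s$. Define $\dot X^x_{i,t}$ likewise from $h_i(x)$ and $\dot N^x$. Then, in $\mathbb L_1$,
\[
\frac1n\int_0^n\frac{X_{1,t}X_{2,t}}{\lambda_t}\rmd t\to\int_0^1\E\bigg[\frac{\dot X^x_{1,0}\dot X^x_{2,0}}{\dot\lambda_0^x}\bigg]\rmd x .
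\]
\end{lemma}

\begin{proof}
By \eqref{eq:moments} and $\lambda\ge\underline\nu$, we may assume that the $f_i$ are bounded with compact support. The $X_{i,t}$ and $\dot X^x_{i,t}$ then have bounded moments of every order, so we may truncate them at a fixed level. The integrand becomes a bounded Lipschitz function of $(X_{1,t},X_{2,t},\lambda_t)$. Adding a cluster changes its time integral by at most $CS$. By the Poincar\'e inequality, the left side has variance $O(1/n)$.

To find the mean, fix $x>0$. Obtain the immigrants of $N$ and $\dot N^x$ by thinning one Poisson process, and give common immigrants the same cluster. Let $\mathcal R=\sum_{j\ge0}g^{*j}$, a finite measure, and set $\nu_n=0$ at negative times. Then
\[
\E|X_{i,nx}-\dot X^x_{i,nx}|\le\big(|f_i|*\mathcal R*|\nu_n-\nu(x)|\big)(nx)\to0
\]
by dominated convergence. The same holds for the intensities. Integrating over $x$ completes the proof.
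\end{proof}

\section{Proofs of the technical lemmas}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:mean}}
Apply Lemma~\ref{lem:ratio} to $A=\lambda_t'-\lambda_t$ and $B=\lambda_t+\lambda_t'$, so that $a=g'-g$ and $b=g+g'$. Here $a^2/(1+b)$ lies between one and four times $(\sqrt{1+g}-\sqrt{1+g'})^2$. Integrate over $t$ and use \eqref{eq:means}.\qed

\subsection*{Proof of Lemma~\ref{lem:exp}}
Keep the notation of the last proof, and let $w_t=A/B\in[-1,1]$. Adding a cluster $\zeta$ changes the integrand of $Q$ by
\[
\frac{(A+a_t)^2}{B+b_t}-\frac{A^2}{B}=\frac{2Aa_t+a_t^2-A^2b_t/B}{B+b_t}.
\]
Since $|a_t|\le b_t$, the absolute value of this change is at most
\[
3|w_t|b_t+\frac{a_t^2}{2\underline\nu+b_t}\le4b_t .
\]
Integrating over $t$ and using \eqref{eq:cluster}, we obtain two bounds:
\[
|\nabla_\zeta Q|\le8S,\qquad
|\nabla_\zeta Q|\le3\sum_{x\in\mathcal C}\phi(s+x)+CS^2\Delta(n-s),
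\]
where $\phi(r)=\int_0^n|w_t|b(t-r)\rmd t$. By Young's inequality, $\|\phi\|_2^2\le4\int_0^nw_t^2\rmd t\le2Q/\underline\nu$. For each $\mathcal C$, the second bound and $\Delta\le2$ therefore give
\[
\int_0^n(\nabla_{(s,\mathcal C)}Q)^2\rmd s\le CS^4(Q+K).
\]
Combine this with the first bound and the exponential moment of $S$. For $|\kappa|$ below a fixed constant, and on every path,
\[
\int\psi(\kappa\nabla_\zeta Q)\,\Pi(\mathrm d\zeta)\le C\kappa^2(Q+K).
\]

As $Q\le2\bar\nu n+2N_n$, the function $\Lambda(\kappa)=\log\E e^{\kappa Q}$ is finite and smooth on a fixed neighbourhood of $0$. There, \eqref{eq:wu} with $F=\kappa Q$ reads $\kappa\Lambda'-\Lambda\le C\kappa^2(\Lambda'+K)$, that is,
\[
\frac{\mathrm d}{\mathrm d\kappa}\frac{\Lambda(\kappa)}{\kappa}\le C(\Lambda'(\kappa)+K).
\]
The ratio $\Lambda(\kappa)/\kappa$ tends to $\E Q$ at $0$. Integrating over $[0,\kappa]$ and over $[-\kappa,0]$ gives, for small $\kappa>0$,
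\[
\Lambda(\kappa)\le\frac{\kappa(\E Q+C\kappa K)}{1-C\kappa},\qquad
\Lambda(-\kappa)\le-\frac{\kappa(\E Q-C\kappa K)}{1+C\kappa}.
\]
By Lemma~\ref{lem:mean}, $K\le D_n^2\asymp\E Q$. Both claims follow when $\kappa_0$ is small enough.\qed

\subsection*{Proof of Lemma~\ref{lem:kl}}
The hypothesis gives $(g-g')^2/(1+g')\le6(\sqrt{1+g}-\sqrt{1+g'})^2$. Apply Lemma~\ref{lem:ratio} to $A=\lambda_t'-\lambda_t$ and $B=\lambda_t'$, and use \eqref{eq:means}. This yields
\[
\KL(\PP_\xi\|\PP_{\xi'})=\E_\xi\int_0^n\Big(\lambda\log\frac{\lambda}{\lambda'}-\lambda+\lambda'\Big)\rmd t
\le\E_\xi\int_0^n\frac{(\lambda-\lambda')^2}{\lambda'}\rmd t\le CD_n^2 .
\]
The compensation in the first equality is justified by the bound $\lambda|\log(\lambda/\lambda')|\le|\lambda-\lambda'|+(\lambda-\lambda')^2/\lambda'$.\qed

\subsection*{Proof of Lemma~\ref{lem:test}}
Write $Q_i=Q(\xi,\xi_i)$, $Q_{01}=Q(\xi_0,\xi_1)$ and $w=(\lambda_1-\lambda_0)/(\lambda_1+\lambda_0)$. Then
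\[
T=\int w\rmd M+\int w(\lambda-\lambda_0)\rmd t-\tfrac12Q_{01}.
\]
Since $|w|\le1$ and $\lambda\le2\lambda_0+2(\sqrt\lambda-\sqrt{\lambda_0})^2$,
\[
V:=\int w^2(\lambda+\lambda_0)\rmd t\le3Q_{01}+2Q_0 .
\]
The middle term of $T$ is at most $\sqrt{VQ_0}\le V/12+3Q_0\le Q_{01}/4+4Q_0$. The triangle inequality for the square roots of the intensities gives $Q_1\le4Q_0+4Q_{01}$.

Take $\kappa=\kappa_0/6\le1/24$. Because $e^x-1-x\le x^2$ for $|x|\le1$, the exponential supermartingale shows that $Y=\exp\{\kappa\int w\rmd M-\kappa^2V\}$ has mean at most $1$. The preceding bounds give
\[
e^{\kappa T}\le Ye^{\kappa(5Q_0-Q_{01}/8)}\le Ye^{6\kappa Q_0}e^{-\kappa Q_1/32}.
\]
By H\"older's inequality,
\[
\PP_\xi(T\ge0)\le\E_\xi e^{\kappa T/3}\le\big(\E_\xi e^{6\kappa Q_0}\,\E_\xi e^{-\kappa Q_1/32}\big)^{1/3}.
\]
Lemma~\ref{lem:exp} completes the proof.\qed

\subsection*{Proof of Lemma~\ref{lem:fdd}}
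Since $\underline\alpha>1$, the formulas for the kernels give, uniformly on $\Theta$,
\begin{equation}\label{eq:envelope}
g(t)+|\partial_\vartheta g(t)|\le Ce^{-ct},\qquad|\partial_\delta g(t)|\le Cy^{\alpha-2}e^{-ct}\quad(y>0).
\end{equation}
With $b=\min(\underline\alpha-1,1/2)$, it follows that $|g(t;\theta)-g(t;\theta')|\le C|\theta-\theta'|^be^{-ct}$. Writing $\mathsf N_j=N((j-1,j])$, we get
\begin{equation}\label{eq:sup}
\sup_{t\le n}|\lambda_{t,\theta}-\lambda_{t,\theta'}|\le C|\theta-\theta'|^b\big(1+\max_{j\le n}\mathsf N_j\big).
\end{equation}
By \eqref{eq:moments}, the maximum has $\mathbb L_k$ norm $O(\log n)$.

Let $A^u=\lambda_{\cdot,\theta_n(u)}-\lambda$, where $\lambda$ is the true intensity. Then $\sup_t|A_t^u|\to0$ in probability. We shall prove that
\begin{equation}\label{eq:bracket}
\int_0^n\frac{A_t^uA_t^{u'}}{\lambda_t}\rmd t\to\Sigma(u,u')\quad\text{in probability}.
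\end{equation}
Given \eqref{eq:bracket}, Lenglart's inequality shows that $\int(A^u/\lambda)^2\rmd M\to0$ in probability. Expanding the logarithm then gives
\[
\log Z_n(u)=\int_0^n\frac{A^u}{\lambda}\rmd M-\tfrac12\Sigma(u,u)+o_P(1).
\]
The lemma follows from Rebolledo's martingale central limit theorem \cite[Theorem II.5.1]{abgk}, whose Lindeberg condition holds because $\sup_t|A_t^u|\to0$.

Let $g=g(\cdot;\theta^*)$, $a_z=g(\cdot;\vartheta^*,\delta^*+z\epsilon_n)-g$ and $Y_t^z=\int a_z(t-s)\rmd N_s$. By \eqref{eq:envelope} and dominated convergence, $\theta\mapsto\partial_\vartheta g$ is continuous into $L^1\cap L^2$. Thus \eqref{eq:moments} gives
\[
A_t^u=n^{-1/2}v^\top\partial_\vartheta\lambda_t+Y_t^z+o(n^{-1/2})\quad\text{in }\mathbb L_2,\text{ uniformly in }t.
\]
If $\alpha^*>3/2$, then $\delta\mapsto\partial_\delta g(\cdot;\vartheta^*,\delta)$ is also continuous into $L^1\cap L^2$, by continuity of translations and dilations. In that case $Y_t^z=n^{-1/2}z\,\partial_\delta\lambda_t+o(n^{-1/2})$ in the same sense. Finiteness of $\Sigma$ follows from \eqref{eq:moments}, and \eqref{eq:bracket} from Lemma~\ref{lem:ergodic}.

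Now let $\alpha^*\le3/2$, so that $n\epsilon_n^2\to0$. The term of \eqref{eq:bracket} in $v$ and $v'$ is handled as before. By \eqref{eq:envelope}, $\|a_z\|_1=O(\epsilon_n)$. Moreover,
\begin{equation}\label{eq:shift}
n\|a_z-a_{z'}\|_2^2\to c_*^2\gamma_H|z-z'|^{2H}.
\end{equation}
For $\alpha^*<3/2$, this follows by substituting $t=\delta^*+\epsilon_nx$ and using dominated convergence, with the bound \eqref{eq:envelope}. For $\alpha^*=3/2$, we have $|\partial_\delta g|\sim c_*y^{-1/2}/2$ as $y\downarrow0$. The squared norm is then $(z-z')^2\epsilon_n^2(c_*^2/4+o(1))\log(1/\epsilon_n)$, which gives $\gamma_1=1/8$.

Since $\partial_\vartheta g$ is bounded and integrable, Lemma~\ref{lem:pairs} gives $\E|Y_t^z\,\partial_\vartheta\lambda_t|\le C\|a_z\|_1$. The mixed terms of \eqref{eq:bracket} are therefore $O(\sqrt n\epsilon_n)$ in $\mathbb L_1$. By the same lemma, pairs of distinct events contribute $O(n\epsilon_n^2)$ to $\int Y^zY^{z'}/\lambda$. What remains is
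\begin{equation}\label{eq:diagonal}
\int_0^\infty n\,a_z(r)a_{z'}(r)\,G_n(r)\rmd r,\qquad G_n(r)=\frac1n\sum_{t_j\le n-r}\frac1{\lambda_{t_j+r}} .
\end{equation}

Write $\lambda_{t_j+r}=\nu_n(t_j+r)+g(r)+\sum_{i\ne j}g(t_j+r-t_i)$. Lemma~\ref{lem:pairs} shows that, uniformly in $r\in[0,t_0]$,
\[
\E|G_n(r)-G_n(\delta^*)|\le C|g(r)-g(\delta^*)|+C\|g(\cdot+r)-g(\cdot+\delta^*)\|_1+o(1).
\]
The same bound, without the last term, holds for $|G(r)-G(\delta^*)|$. The first two terms tend to $0$ as $r\to\delta^*$. Next, apply Lemma~\ref{lem:ergodic} with $X_2=1$, $h_1=0$ and $f_1$ the indicator of a small interval around $\delta^*$. By stationarity of $\dot N^x$, it says that the integral of $G_n$ over that interval converges in $\mathbb L_1$ to the integral of $G$. Consequently,
\[
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\sup_{|r-\delta^*|\le\varepsilon}\E|G_n(r)-G(\delta^*)|=0 .
\]
The measure $n|a_za_{z'}|\rmd r$ has bounded mass by \eqref{eq:shift}. Its mass outside any fixed neighbourhood of $\delta^*$ is $O(n\epsilon_n^2)$. As $\E G_n(r)\le C$, the integral in \eqref{eq:diagonal} equals $G(\delta^*)\,n\int a_za_{z'}+o_P(1)$. Polarising \eqref{eq:shift} proves \eqref{eq:bracket}.\qed

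\subsection*{Proof of Lemma~\ref{lem:increments}}
Take $\theta,\theta'\in\Theta$ and work under $\PP_\theta$. Put $A=\lambda'-\lambda$ and $\varrho=\varrho(\theta,\theta')$. Let $\chi_l$ be the $L^2[l-1,l+1]$ norm of $g'-g$. The kernels are bounded, so $\|g'-g\|_2\le C\varrho$ by \eqref{eq:kernelupper} below. For $t\ge t_0$, \eqref{eq:envelope} gives $|g'-g|(t)\le C\varrho e^{-ct}$. Hence $\sum_{l\ge0}\chi_l\le C\varrho$. By Minkowski's inequality and \eqref{eq:envelope},
\[
\|A\|_{L^2[j-1,j]}\le C\varrho+\sum_{l\ge0}\chi_l\mathsf N_{j-l},\qquad
\sup_{(j-1,j]}\lambda\le C+C\sum_{l\ge0}e^{-cl}\mathsf N_{j-l}.
\]
The counts $\mathsf N_j$ have bounded moments of every order. Summing over $j$ gives $\|\int_0^nA^2\lambda\rmd t\|_{\mathbb L_k}\le C_kn\varrho^2$.

With $\ell=\log(\lambda'/\lambda)$, we have
\[
\log(p_{\theta'}/p_\theta)=\int\ell\rmd M-\int(A-\lambda\ell)\rmd t,
\]
where $|\ell|\le|A|/\underline\nu$ and $0\le A-\lambda\ell\le A^2/\underline\nu$. The Burkholder--Rosenthal inequality bounds $\|\int\ell\rmd M\|_{\mathbb L_k}$ by $C_k\|(\int\ell^2\lambda\rmd t)^{1/2}+\sup|\ell|\|_{\mathbb L_k}$. With \eqref{eq:sup}, this yields
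\begin{equation}\label{eq:logmoment}
\|\log(p_{\theta'}/p_\theta)\|_{\mathbb L_k}\le C_k\big(\sqrt n\varrho+n\varrho^2+|\theta-\theta'|^b\log n\big).
\end{equation}

Now set $\theta=\theta_n(u)$ and $\theta'=\theta_n(u')$. Then $|\theta-\theta'|\le|u-u'|/\sqrt n$. Let $x=|\alpha-\alpha^*|$. By \eqref{eq:omega}, \eqref{eq:scaling} and $\epsilon_n\ge1/n$,
\[
n\omega_\alpha(\epsilon_n|z-z'|)\le C|z-z'|\,\epsilon_n^{-2x}\,n\omega_{\alpha^*}(\epsilon_n)\le C|z-z'|\,n^{2x}.
\]
Since $x\le\min(C,|u|/\sqrt n)$, for $x>0$ we have $n^{2x}\le(|u|/x)^{4x}\le C(1+|u|)^C$. Thus \eqref{eq:logmoment} is at most $C_k(1+|u|)^C|u-u'|^b$. The same holds with $u$ and $u'$ exchanged. Finally,
\[
\E\big|Z_n(u)^{1/k}-Z_n(u')^{1/k}\big|^k=\int\big|p_\theta^{1/k}-p_{\theta'}^{1/k}\big|^k\le\int(p_\theta+p_{\theta'})\,|\log(p_{\theta'}/p_\theta)|^k,
\]
which proves the lemma.\qed

\section{Calculations for the three kernels}\label{app:kernels}

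\subsection*{Proof of Lemma~\ref{lem:kernels}}
On the support of $g$, differentiation gives the following.
\begin{center}
\begin{tabular}{lll}
\toprule
 & $y\,\partial_\delta\log g$ & Span of the $\eta,\alpha,\beta$ derivatives of $\log g$\\
\midrule
Gamma & $1-\alpha+y/\beta$ & $1,\ \log y,\ y$\\
Weibull & $1-\alpha+\alpha(y/\beta)^\alpha$ & $1,\ (1-(y/\beta)^\alpha)\log(y/\beta),\ y^\alpha$\\
Pareto & $\alpha-1-\alpha y/\delta$ & $1,\ \log y$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the functions in the last column are linearly independent on every interval and are $O(|\log y|)$ as $y\downarrow0$. Fix a small $y_0>0$. Uniformly on $\Theta$, we have $g\asymp y^{\alpha-1}$ and $\min(g,g^2)\asymp y^{p-1}$ for $0<y\le y_0$, and
\begin{equation}\label{eq:fisher}
\int|\partial_\vartheta\log g|^2g\rmd t+\int_{y\ge y_0}|\partial_\delta\log g|^2g\rmd t\le C.
\end{equation}
Write $F_\theta=\sqrt{1+g(\cdot;\theta)}$. Then
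\[
(F_\theta-1)^2\asymp\min(g,g^2),\qquad(\partial_\delta F_\theta)^2\asymp(\partial_\delta\log g)^2\min(g,g^2).
\]

\emph{A change in $\delta$ alone.} Let $\vartheta'=\vartheta$, and let $r=|\delta-\delta'|\le y_0/4$. The points within distance $r$ of the interval between $\delta$ and $\delta'$ contribute at most $Cr^p$ to $\|F_\theta-F_{\theta'}\|_2^2$. Integrating $\partial_\delta F$ and using Minkowski's inequality, the other points contribute at most $Cr^2(1+\int_r^1y^{p-3}\rmd y)$. The total is at most $C\omega_\alpha(r)$. This upper bound also holds for $r>y_0/4$, because the squared norm never exceeds $2$.

Conversely, let $r\le y_0/4$ again. Only one of the two kernels is positive between $\delta$ and $\delta'$, so that interval contributes at least $cr^p$. For $\alpha\le5/4$ this is already at least $c\omega_\alpha(r)$. For $\alpha>5/4$ and $y_0$ small, $\partial_\delta F$ has constant sign and order $y^{\alpha-2}$ on $0<y\le y_0$. The points of the common support then contribute a further $cr^2\int_r^{y_0/2}y^{p-3}\rmd y$. By \eqref{eq:omega}, in both cases
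\begin{equation}\label{eq:pure}
\|F_\theta-F_{\theta'}\|_{L^2[0,t_0]}^2\ge c\,\omega_\alpha(r).
\end{equation}

\emph{A general change in the kernel.} Let $\varrho_g$ denote $\varrho$ with the coordinates $\theta_\nu$ omitted. Change $\delta$ first and then $\vartheta$. For the second step, use $|\partial_\vartheta F|^2\le|\partial_\vartheta\log g|^2g$ and \eqref{eq:fisher}. This proves the first of the inequalities
\begin{equation}\label{eq:kernelupper}
\|F_\theta-F_{\theta'}\|_2\le C\varrho_g,\qquad\|g-g'\|_1\le C\varrho_g .
\end{equation}
The second follows from the first and the Cauchy--Schwarz inequality on $[0,t_0]$, and from \eqref{eq:fisher} and \eqref{eq:scaling} on $[t_0,\infty)$.

We claim that $\|F_\theta-F_{\theta'}\|_{L^2[0,t_0]}\ge c\varrho_g$. If not, there are distinct kernel parameters $\theta_j,\theta_j'$ for which this norm is $o(\varrho_j)$, where $\varrho_j=\varrho_g(\theta_j,\theta_j')$. The restriction of $g$ to $[0,t_0]$ determines its parameters. By compactness and \eqref{eq:kernelupper}, along a subsequence $\theta_j$ and $\theta_j'$ therefore have a common limit $\theta$. By \eqref{eq:scaling}, we may also assume that $(\theta_j'-\theta_j)/\varrho_j$ converges to some $(v,z)$. Fatou's lemma gives
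\[
v^\top\partial_\vartheta\log g+z\,\partial_\delta\log g=0
\]
on the interior of the support of $g(\cdot;\theta)$ in $[0,t_0]$.

If $\alpha\ne1$, the last derivative has a pole at $y=0$, which forces $z=0$. If $\alpha=1$, then $\varrho_j^2\ge c|\delta_j-\delta_j'|^{3/2}$ for large $j$, and again $z=0$. Linear independence now gives $v=0$. Hence $|\vartheta_j'-\vartheta_j|=o(\varrho_j)$ and $\omega_{\alpha_j}(|\delta_j'-\delta_j|)\sim\varrho_j^2$. By \eqref{eq:pure}, \eqref{eq:kernelupper} and the triangle inequality, the norm is at least $c\varrho_j-o(\varrho_j)$. This contradiction proves the claim.

\emph{The distance $D_n$.} For $n\ge2t_0$, we have shown that $K\asymp n\varrho_g^2$. By \eqref{eq:kernelupper}, $(g'-g)*m$ has $L^2[0,n]$ norm at most $C\sqrt K$. The norm of $\nu_n'-\nu_n$ is of order $\sqrt n|\theta_\nu'-\theta_\nu|$. Equation \eqref{eq:means} therefore gives $D_n^2\asymp n\varrho^2$.

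\emph{Condition {\rm[C2]}.} A $D_n$-ball of radius $2r$ about $\theta$ lies in the box
\[
\big\{\theta'\in\Theta:\ |\vartheta'-\vartheta|_\infty\le Cr/\sqrt n,\ \ \omega_\alpha(|\delta'-\delta|)\le Cr^2/n\big\},
\]
whose $D_n$-diameter is at most $Cr$. Let $l$ be the length of its side in the $\delta$ direction. The lower bound on $D_n$ shows that $n\omega_{\alpha'}(l)\le Cr^2$ for every shape $\alpha'$ occurring in the box. Cut each side into $j$ equal parts. By \eqref{eq:scaling}, each of the $j^d$ cells has squared $D_n$-diameter at most $Cj^{-\min(\underline\alpha,1)}r^2$. This is at most $r^2$ for a fixed large $j$, independent of $n$, $r$ and $\theta$.\qed

\end{document}
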